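\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Perfect coordination of a large fixed-memory competitive population\\
on a tailored sparse network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anghel {\em et al.} [Phys. Rev. Lett. {\bf 92}, 058701 (2004)] asked whether, given the strategies of a population playing their networked Minority Game, one can find a network on which the fluctuations nearly vanish. We prove that one can, with probability tending to one, for a large odd number $N$ of agents who hold two random strategies each and break ties uniformly at random. The network is tailored to the strategies and the initial history. For every fixed memory $m$, there is a network with $O(N)$ links on which, after $O(\log N)$ turns, the majority exceeds the minority by exactly one agent forever. For growing memory $m=o(\log^2N)$, a denser network keeps this difference below $N^{o(1)}$ from turn $7m$ up to any prescribed horizon $\exp(N^{o(1)})$.

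\noindent PACS numbers: 02.50.Le, 87.23.Ge, 89.65.Gh, 89.75.Fb
\end{abstract}

\maketitle

The Minority Game (MG) \cite{challet}, a binary version of Arthur's bar problem \cite{arthur}, is a natural setting in which to ask what a communication network can do for a competitive population. Waste in the MG is measured by the fluctuation $\sigma$ in the number of agents taking one of two actions. For $N$ agents, coin tossing gives $\sigma=\sqrt N/2$, while adaptive agents with a short memory $m$ form crowds and have $\sigma$ of order $N$ \cite{savit}. Imitation in the MG was studied by Slanina \cite{slanina}, and Anghel {\em et al.} \cite{anghel} let each agent copy the most accurate predictor in his neighborhood. They asked whether, given a population and its strategies, one can find a network with zero or almost zero fluctuation. Their random search at $N=101$ and $m=2$ reached $\sigma=1.07$, not far from the floor of $1/2$ imposed by an odd $N$.

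To our knowledge, this question has remained open for large $N$. Lo {\em et al.} \cite{lo} explained analytically, for $m=1$, why a few random links help, but not whether links can remove the crowds altogether. Simulations on other networks found a very small $\sigma$ on a ring at $m=2$, and an increased $\sigma$ in most other cases \cite{lee}. Other ways of suppressing crowds change the agents, who correct for their market impact \cite{cmz}, follow a stochastic rule \cite{reents}, or are pinned from outside \cite{pinning}. Here we answer the question affirmatively for large random populations, using only links chosen from the strategies and the initial history. We build on two observations of Ref.~\cite{lo}: (i) agents whose two strategies coincide are the best predictors in the long run, and (ii) a predictor that is momentarily ahead tends to be wrong next. The main difficulty is the learning period, during which forces of order $N$ act on a system that must end up balanced to within one agent. We overcome it with (iii) a wiring in which the disruptive forces either die out quickly or all point the same way.

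The model \cite{anghel,lo} has an odd number $N$ of agents, each of whom plays $+1$ or $-1$ at turns $t=0,1,\dots$. If $A(t)$ is the sum of the actions, the outcome is $b(t)=-\sgn A(t)$. The history $\mu(t)$ is the string of the last $m$ outcomes, with $\mu(0)=\mu_0$ given. There are $P=2^m$ histories. Agent $j$ holds two strategies $a_j,a_j'$, all drawn independently and uniformly from $\{\pm1\}^P$, and $D$ denotes the Hamming distance between the two. Let $x_\mu(t)$ be the sum of the outcomes that followed history $\mu$ before turn $t$, so that strategy $a$ has score $a\cdot x(t)$. An agent's {\em current} strategy is the one with the higher score, and his {\em prediction} is its entry at $\mu(t)$. His {\em record} $R_j(t)$ is the number of his right predictions minus the number of wrong ones. Each agent plays the prediction of whoever has the best record among himself and his neighbors in a fixed undirected network. All ties, between strategies or between records, are broken uniformly and independently.

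We take $\sigma^2$ to be the time average of $A^2/4$. Since there are $(N-|A|)/2$ winners, $|A|=1$ is the best possible. Below, `with high probability' means with probability tending to one as $N\to\infty$.

\medskip\noindent{\bf Theorem 1.} {\em Fix $m\ge1$ and $\mu_0$. There is a constant $C=C(m)$ with the following property. Let $G$ be an Erd\H{o}s--R\'enyi network, independent of the strategies, with link probability $p\ge C(\log N)/N$. With high probability, one can delete links from $G$ to obtain a network with at most $CN$ links on which, with probability at least $1-N^{-1/5}$ over the tie-breaks,
\[
|A(t)|=1\qquad\text{for all }t\ge C\log N .
\]
On the same event, $x(t)$ stays bounded and all but $2^m$ of the agents have long-run success rate $1/2$.}

\medskip\noindent{\bf Theorem 2.} {\em There is an absolute constant $C$ with the following property. Let the memory $m\ge1$, the initial history $\mu_0$ and a horizon $T\ge1$ depend arbitrarily on $N$. With high probability over the strategies, there is a network on which, with high probability over the tie-breaks,
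\[
|A(t)|\le e^{C\sqrt m}\log N+C\log T\quad\text{for }7m\le t\le T .
\]}

Taking $p=1$ in Theorem 1 leaves the choice of network unrestricted. Theorem 2 gives $|A|\le N^{o(1)}$ whenever $m=o(\log^2N)$ and $\log T=N^{o(1)}$. This includes every fixed ratio $2^m/N$, and hence both phases of the MG.

We start with an exact form of observation (i). Agent $j$ {\em tosses} at turn $t$ if his strategies have equal scores and different entries at $\mu(t)$. Let $B_j(t)$ count the tosses before $t$ that he lost, meaning that his prediction was wrong. The next identity is a case of the known relation between leader changes and the regret of `follow the leader' \cite{ftl}.

\medskip\noindent{\bf Lemma 1.} {\em For any sequence of outcomes,
\begin{equation}
R_j=\max(a_j\cdot x,\,a_j'\cdot x)-2B_j .
\label{record}
\end{equation}
In the game on any network, each toss is lost with conditional probability at least $1/2$, given the past.}

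\smallskip\noindent{\em Proof.} The difference of the two scores is even and changes by at most $2$ per turn. Except at a toss, the current strategy therefore still attains the maximum after the turn, so $R_j$ and the maximum change equally. At a toss, the maximum rises by $1$ while $R_j$ changes by $\pm1$. For the second claim, fix all other random choices in the turn. Then $A$ is a nondecreasing function of $j$'s prediction, so at most one of its two values can be right. $\square$

\medskip
Both proofs use an {\em imposed game}, in which the outcomes are prescribed and the agents otherwise behave as usual. There, tosses are won independently with probability $1/2$. If the same random choices are used, the true game coincides with the imposed one for as long as $\sgn A(t)=-b(t)$ holds in the latter.

We now fix $m$ and turn to Theorem 1. The history walks on the de Bruijn graph, whose vertices have two incoming and two outgoing edges, and Eulerian trails on this graph are known to organize the MG at small $m$ \cite{eulerian}. Choose a spanning tree directed towards $\mu_0$. At each $\mu\ne\mu_0$, call the tree edge {\em down} and the other outgoing edge {\em up}. At $\mu_0$, let the up edge lead to a history $\mu_1\ne\mu_0$. We relabel the two actions separately at each history so that up is the outcome $+1$. This changes neither the scores nor the distribution of the strategies. Part (b) of the next lemma is a version of the classical relation between trees and Eulerian trails \cite{best}.

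\medskip\noindent{\bf Lemma 2.} {\em (a) If $x$ changes by $\Delta x$ over $\tau$ consecutive turns, then every history occurs at least $\tau/P^2-\|\Delta x\|_\infty-2$ times among them.

(b) Suppose that $\mu(t)=\mu_0$, $x(t)\in\{0,1\}^P$ and $x_{\mu_0}(t)=0$, and that every $\mu$ with $x_\mu(t)=1$ was last left by its up edge. Then $x(t)=0$, and all histories occurred equally often before $t$.}

\smallskip\noindent{\em Proof.} Let $v_\mu$ count the occurrences of $\mu$ in the turns concerned.

(a) If $\mu\to\nu$ is an edge, then $v_\nu\ge(v_\mu-\|\Delta x\|_\infty)/2-1$. Some $v_\mu$ is at least $\tau/P$, and every history can be reached from that $\mu$ in $m$ steps. Iterating gives the bound.

(b) The walk is closed. It uses the up edge of $\mu$ exactly $\lceil v_\mu/2\rceil$ times and the down edge $\lfloor v_\mu/2\rfloor$ times. Write $v_{\mu_0}=2y$ and let $\Omega=\{\mu:v_\mu>2y\}$. Edges leaving $\Omega$ are used at least $y$ times, and edges entering it at most $y$ times. The two sets of edges have the same size and the same total use, so each such edge is used exactly $y$ times. If $\Omega$ were nonempty, the final departure from $\Omega$ would be the last exit from some $\mu\in\Omega$. Its edge would be used $\lceil v_\mu/2\rceil>y$ times, which is a contradiction.

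In the same way, each edge leaving $\Omega'=\{\mu:v_\mu<2y\}$ is used exactly $y$ times. If $\Omega'$ were nonempty, some tree edge would leave it and be used $\lfloor v_\mu/2\rfloor<y$ times. Hence $v_\mu=2y$ for all $\mu$. $\square$

\medskip
Consider the rule `up if $x_{\mu(t)}=0$, down if $x_{\mu(t)}=1$', started from $\mu_0$ with $x=0$. By (a), $\mu_0$ occurs a third time. By (b), this happens after exactly $2P$ turns, when $x=0$ again. We call these $2P$ turns the {\em tour}. Each history has one up-turn in the tour, and that of $\mu_1$ takes place when $x\ne0$.

During a tour, the quantity $(a_j-a_j')\cdot x/2$ starts at zero and makes $2D$ unit moves. The tosses of agent $j$ are its moves away from zero. Thus he tosses exactly once if $D=1$, and at least once if $D\ge2$. Call him {\em fast} if he tosses at least twice. At least half of the strategy pairs with $D\ge2$ are fast, because it suffices for the first two moves to cancel. They do so if they belong to the same history. Otherwise, exchanging the entries of $a_j$ and $a_j'$ at the second history shows that they cancel in half of the cases.

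We can now build the network. Put
\[
\gamma=2^{-P},\quad \delta=\gamma/100,\quad q=1-(P+1)\gamma\ge\gamma ,
\]
so that $q$ is the probability of $D\ge2$. With high probability, each ordered pair of strategies is held by $\gamma^2N+O(N^{2/3})$ agents. We fix such a population and take $N$ large.

Let $Z$ range over the sets $\{\nu:x_\nu=0\}$ that occur at up-turns of the tour. There are at most $P$ of them, and all are nonempty. If $Z$ is not the set of all histories, put $S_Z=Z$ and choose $\nu_Z\notin Z$. Otherwise put $\nu_Z=\mu_1$ and $S_Z=Z\setminus\{\mu_1\}$. We reserve the following disjoint groups, each of $\lfloor\delta N/(2^P+P)\rfloor$ agents, and so at most $\delta N$ agents in all.
\begin{itemize}
\item For each strategy, a group of {\em hubs}, who hold it twice.
\item For each $Z$, a group of {\em $Z$-tutors}. Their two strategies differ at $\nu_Z$, are both $-1$ on $S_Z$, and are both $+1$ elsewhere.
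\end{itemize}
For each history $\mu$, we also pick one unreserved agent whose strategies differ only at $\mu$. He is the {\em regulator} of $\mu$.

Every agent other than the regulators receives a {\em target} $h\in\{\pm1\}^P$, which is the strategy that he will eventually play. The target of a $D=0$ agent is his own strategy. The remaining agents are {\em followers}, and fall into three classes. We write $\one=(1,\dots,1)$.
\begin{itemize}
\item $V$ consists of $\lfloor(q/2-\gamma/4)N\rfloor$ fast agents. Their target is $-\one$.
\item $U$ consists of the other agents with $D\ge2$, called {\em pupils}, and of all the tutors. Their target is $\one$.
\item $W$ consists of the remaining $D=1$ agents, and $W_\mu$ of those whose strategies differ at $\mu$. Each has one of his own strategies as his target.
\end{itemize}
We choose the targets in $W$ so that
\begin{equation}
\sum_i h_i^\mu=0\qquad\text{for every }\mu .
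\label{balance}
\end{equation}
The sum omits the regulator of $\mu$, and for the other regulators $h_i^\mu$ means the common entry of their two strategies.

To see that this is possible, note that the choices in $W_\mu$ affect only the equation for $\mu$. The agents with $D\ge2$ contribute $\gamma N/2+o(N)$ to it. The other agents outside $W_\mu$ cancel up to $o(N)$, apart from a correction of at most $2$ per tutor. The total $\Sigma_\mu$ from outside $W_\mu$ is thus within $2\delta N+o(N)$ of $\gamma N/2$, while $(\gamma-\delta)N-o(N)\le|W_\mu|\le\gamma N+o(N)$. We give the entry $h^\mu=-1$ to
\begin{equation}
f_\mu=\tfrac12(|W_\mu|+\Sigma_\mu)\le(\tfrac34\gamma+\delta)N+o(N)
\label{fmu}
\end{equation}
members of $W_\mu$. This number lies between $0$ and $|W_\mu|$, and it is an integer because $N-1$ is even.

Each follower keeps one link to a hub who holds his target. Each pupil also keeps links to $QM^{|Z|}$ of the $Z$-tutors, for every $Z$. Here $M=\lceil2P/\delta\rceil$, and $Q=Q(m)$ is chosen below. All other links are deleted, so $O(N)$ remain and the regulators are isolated. By first discarding links at random, we may assume that $p=C(\log N)/N$. For large $C$, Chernoff's bound shows that with high probability every agent has at least $QM^P$ neighbors in every reserved group, and degree at most $2C\log N$. The required links are therefore available.

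Say that an agent {\em deviates} if his action differs from the entry of his target $h$ at the present history $\mu$. Let $n_+$ and $n_-$ count the deviations to $+1$ and to $-1$. By Eq.~(\ref{balance}),
\begin{equation}
A=r+2n_+-2n_- ,
\label{Aeq}
\end{equation}
where $r$ is the action of the regulator of $\mu$. It equals $\sgn x_\mu$ if $x_\mu\ne0$, and is a fair coin otherwise.

Linked agents have the same target. Moreover, each agent with target $h$ sees the record $h\cdot x$ of a $D=0$ agent, who may be himself. By Eq.~(\ref{record}), he can deviate only by playing the prediction of a follower $j$, possibly himself, whose current strategy $a$ satisfies
\begin{equation}
a^\mu\ne h^\mu,\qquad (a-h)\cdot x\ge2B_j .
\label{dev}
\end{equation}
For $x\in[-1,P]^P$ this has three consequences.

(U) A follower $j\in U$ causes only deviations to $-1$. Equation (\ref{dev}) gives $\sum_{\nu:a^\nu=-1}x_\nu\le-B_j$, and the sum includes $\nu=\mu$. Hence $x_\mu\le P-1$ and $B_j\le P$. If all coordinates of $x$ are nonnegative, then $x_\mu=0$.

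(V) A follower $j\in V$ causes only deviations to $+1$, and only if $B_j\le P^2$.

(W) A follower $j\in W$ causes deviations only if $j\in W_\mu$ and $B_j\le|x_\mu|$. If $x_\mu\ne0$, they are deviations to $\sgn x_\mu$.

The class $W$ thus never opposes a regulator who is restoring $x_\mu$, while $U$ and $V$ push in opposite directions. The purpose of the tutors is to hold the game on the tour until $V$ has dropped out.

\medskip\noindent{\bf Lemma 3.} {\em Let $L=\lceil\frac34\log_2N\rceil$. For a suitable $Q(m)$, the game begins with $L$ tours, except with probability $O(N^{-1/4}\log^2N)$.}

\smallskip\noindent{\em Proof.} Impose $L$ tours. At a down-turn, $r=1$ and $n_-=0$ by (U) and (W), so $A>0$ as required. Now consider an up-turn after $\ell<L$ complete tours, with history $\mu$ and zero set $Z$. It suffices to show that $n_->n_+$.

Only hubs, members of $V$, and the $f_\mu$ agents of Eq.~(\ref{fmu}) can deviate to $+1$. The last of these are tossing, so each does so with probability at most $1/2$. Hence
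\begin{equation}
\E n_+\le(q/2+\gamma/8+2\delta)N .
\label{plus1}
\end{equation}
Also, a follower in $V\cup W$ is seen only by himself and his hub. He satisfies Eq.~(\ref{dev}) with probability at most $(2\ell+1)^{P^2}4^{-\ell}$ if he is in $V$, and at most $2^{-\ell}$ if he is in $W$. Therefore
\begin{equation}
\E n_+\le C_0N2^{-\ell},
\label{plus2}
\end{equation}
where $C_0$ depends on $m$ but not on $Q$.

Next, fix a pupil. His hub has the largest possible record, $\one\cdot x$. A $Z'$-tutor has this record exactly when $B=0$ and $S_{Z'}\subseteq Z$. Let $X$ count the pupil's $Z$-tutors with $B=0$. They all have the top record, and they predict $-1$ because $\mu\in S_Z$. (If $Z$ contains all histories, then $x=0$ and so $\mu\ne\mu_1$.) A $Z'$-tutor with $Z'\ne Z$ and $|Z'|\ge|Z|$ can have the top record only if $Z'$ contains all histories and $S_{Z'}=Z$. In that case he too predicts $-1$. The number of top candidates predicting $+1$ is therefore at most $Y$, defined as $2$ plus the number of the pupil's tutors with $|Z'|<|Z|$ and $B=0$. The $2$ accounts for the pupil and his hub.

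The variables $X$ and $Y$ are independent, and each tutor has $B=0$ with probability $2^{-\ell}$ or $2^{-\ell-1}$. Writing $z=\E X$, we have $z\ge Q2^{-\ell}$ and $\E Y\le2+2Pz/M\le2+\delta z$. Let $X'$ be the binomial variable $X$ with one trial removed. By Jensen's inequality, the pupil plays $-1$ with probability at least
\[
\E\frac{X}{X+Y}=z\,\E\frac1{1+X'+Y}\ge\frac{z}{3+(1+\delta)z}.
\]
There are at least $(q/2+\gamma/4-\delta)N\ge\gamma N/2$ pupils.

If $z\ge3/\delta$, this probability is at least $1-2\delta$, so $\E n_-\ge(q/2+\gamma/4-3\delta)N$. If $z<3/\delta$, it is at least $\delta z/9$, so $\E n_-\ge(C_0+1)N2^{-\ell}$ on choosing $Q=\lceil18(C_0+1)/(\gamma\delta)\rceil$. Comparing with Eq.~(\ref{plus1}) in the first case and Eq.~(\ref{plus2}) in the second gives
\[
d:=\E(n_--n_+)\ge\delta N2^{-\ell}.
\]

By Eq.~(\ref{plus2}), $\E(n_-+n_+)=O(d)$. In the imposed game, agents at distance greater than two act independently, and each agent has $O(\log^2N)$ others within that distance. The variance of $n_--n_+$ is thus $O(d\log^2N)$. By Chebyshev's inequality, $n_-\le n_+$ has probability $O(2^\ell N^{-1}\log^2N)$. Summing over the up-turns proves the lemma. $\square$

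\medskip\noindent{\em Proof of Theorem 1.} Let $K=2L$, and call a follower {\em retired} once he has tossed $K$ times. By Lemma 1, the probability that some follower retires with $B\le P^2$ is at most $N(K+1)^{P^2}2^{-K}=N^{-1/2+o(1)}$. Exclude this event, as well as the exception in Lemma 3. A retired follower then causes no deviation while $x\in[-1,P]^P$.

After the $L$ tours, $x=0$ and all of $V$ is retired. From then on, $x$ never leaves $[-1,P]^P$. Indeed, if $x_\mu=-1$ at the present history, then $r=-1$ and $n_+=0$, so the outcome is up. If $x_\mu=P$, then $r=1$ and $n_-=0$, so it is down. By Lemma 2(a), every history now occurs in every stretch of $\tau_0=P^2(P+4)$ turns.

It remains to retire the other followers. Call a turn {\em contested} if $x_\mu=0$ at the present history and $W_\mu$ is not yet retired. All of $W_\mu$ tosses at such a turn, so there are at most $PK$ contested turns. Draw independent fair signs $\rho(t)$ in advance, and let the regulator of $\mu(t)$ use $\rho(t)$ if he tosses at turn $t$. Cut the time after the $L$ tours into blocks of $\tau=(P+4)\tau_0$ turns. Call a block {\em lucky} if $\rho=-1$ throughout it.

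We claim that a lucky block with no contested turn contains a tour. In such a block, $x_\mu\le0$ implies $r=-1$ and $n_+=0$, so the outcome is up. After $\tau_0$ turns, all coordinates of $x$ are therefore nonnegative, and they remain so within the block. By (U) and (W), the outcome is then down whenever $x_\mu\ge1$. During the next $P\tau_0$ turns, each coordinate reaches $0$ and begins to alternate between $0$ and $1$. Within another $2\tau_0$ turns, $\mu_0$ occurs with $x_{\mu_0}=0$. Lemma 2(b) shows that $x=0$ at that moment. The next $2P\le\tau_0$ turns form a tour, as claimed, and every follower tosses during it.

Blocks are lucky independently with probability $2^{-\tau}$. By Chernoff's bound, at least $(P+1)K$ of the first $2^{\tau+1}(P+1)K$ blocks are lucky, except with probability $1/N$. At least $K$ of these have no contested turn. All followers are thus retired after $O(\log N)$ turns, and Eq.~(\ref{Aeq}) gives $A=r=\pm1$ forever after. An agent with target $h$ then has net winnings $h\cdot x(t)$ plus a constant. These are bounded, so his success rate is $1/2$. The three exceptional probabilities sum to less than $N^{-1/5}$ for large $N$. $\square$

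\medskip
The final state is exactly the dynamics that Ref.~\cite{lo} uses as an approximation: a fair coin toss when the history has occurred an even number of times, and a reversal otherwise. Each reversal is now produced by one agent instead of a crowd.

Theorem 1 also gives an extreme version of the optimum at intermediate connectivity, since the same population has $\sigma$ of order $N$ if it keeps all the links of $G$ or none. To see this, note that $x_\mu\ne0$ on at least every second visit to $\mu$. On $G$, everyone sees a hub with the maximal record $\sum_\nu|x_\nu|$, so $A=N\sgn x_\mu$ at these visits. Without links, the agents whose strategies agree at $\mu$ cancel up to $o(N)$. Match each remaining strategy pair with the pair obtained by exchanging its two entries at $\mu$. At least one of the two predicts $\sgn x_\mu$, and both do when $D=1$. Hence $|A|\ge\gamma N-o(N)$.

Finally, we treat large $m$, where there may be no $D=0$ agents at all. Here we use observation (ii). We arrange that just over half of the population nearly always copies a leader who is about to be wrong.

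Impose alternating outcomes, beginning with the opposite of the last bit of $\mu_0$. The longest alternating suffix of the history grows by one per turn. So there is a $k<m$ such that $\mu(0),\dots,\mu(k+1)$ are distinct, and from turn $k$ onwards the history has period two. Relabel the actions at these histories so that every imposed outcome is $+1$. The {\em path} of a strategy $a$ is its score at times $0,\dots,k$, which is a simple random walk. Its {\em kind} is the pair $(a^{\mu(k)},a^{\mu(k+1)})$, which is independent of the path.

Put $H=\lceil3\sqrt m\rceil$, and call a path {\em low} if it never exceeds $H$. Let $u(t)$ be the largest value that a low path can take at time $t$. Thus $u(t)=t$ for $t\le H$, and $u$ then alternates between $H-1$ and $H$. Let $J(a)$ count the times $t<k$ at which the path of $a$ is at $u(t)$ and steps up. Put $\phi(a)=10^{-J(a)}$ if the path is low, and $\phi(a)=0$ otherwise.

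\medskip\noindent{\bf Lemma 4.} {\em For $0\le t\le k$, let $\Pi_t$ be the event that the paths of $a$ and $a'$ are low, that the first equals $u(t)$ at time $t$, and that it lies strictly above the second at times $1,\dots,k$. There is an absolute constant $c$ such that
\[
\E\big[\phi(a)\phi(a');\,\Pi_t\big]\ge32e^{-c\sqrt m}.
\]}

\noindent{\em Proof.} Say that a path {\em idles} over a stretch if it stays at distance less than $H/2$ from its position at the start of the stretch. By Kolmogorov's inequality, this has probability at least $1-4m/H^2\ge1/2$.

Let the second path take $2H$ steps down and then idle. If $t\le3H$, let the first path follow $u$ up to time $\max(t,1)$. If $t>3H$, let it step up once, idle until time $t-2H$, climb until it meets $u$, and follow $u$ up to time $t$. In both cases it then takes $H$ steps down and idles. All instructions are cut off at time $k$.

The first path starts with an up step and stays above $-3H/2$, so $\Pi_t$ holds. At most $6H$ steps are prescribed, and there are at most three idle stretches. We have $J(a')=0$. We also have $J(a)\le5H$, because after time $H$ an up step from $u$ ends at height $H$, which the idle stretches do not reach. The expectation is thus at least $2^{-6H-3}10^{-5H}$. $\square$

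\medskip\noindent{\em Proof of Theorem 2.} Put $\lambda=Ne^{-c\sqrt m}$, $g=\lceil\log_2N\rceil$ and
\[
\Delta=\big\lceil12(g+1)N/\lambda+\log_2(NT)\big\rceil .
\]
We may assume that $\lambda\ge\sqrt N$ and $\Delta\le N/30$, since otherwise the claim follows from $|A|\le N$ for large $C$. In particular, $m=O(\log^2N)$.

Select each agent whose strategies $a,a'$ both have kind $(-,+)$ as a {\em decoy}, independently with probability $\phi(a)\phi(a')$. Let $Y_t$ count the decoys with record $u(t)$ at time $t\le k$ in the imposed game, and let $Y_t^+$ count those among them who predict $+1$. Over the strategies, selections and tosses, both counts are binomial. An agent satisfying $\Pi_t$ tosses at most once before time $t$, so Lemmas 1 and 4 give $\E Y_t\ge\lambda$.

Take a decoy counted by $Y_t^+$ with $t<k$. His current strategy is at $u(t)$ and steps up. Reversing that step leaves the past unchanged, keeps the path low, and multiplies $\phi$ by at least $10$. Hence $\E Y_t^+\le\E Y_t/11$. By Chernoff's bound, with high probability,
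\begin{equation}
Y_t\ge\lambda/2\ \ (t\le k),\qquad Y_t^+\le Y_t/10\ \ (t<k).
\label{decoys}
\end{equation}

Next choose $g$ {\em anchors}, who satisfy $\Pi_k$ and whose strategies both have kind $(+,-)$. By Lemma 4, they exist with high probability. Except with probability $2^{-g}$, at least one has record $u(k)$ at time $k$.

Call an agent {\em eligible} if both of his paths are low and neither of his strategies has kind $(+,+)$. By the maximal form of Hoeffding's inequality, this has probability at least $\frac9{16}(1-2e^{-9/2})>0.549$. The decoys and anchors are eligible, and with high probability they number fewer than $N/10$. We can therefore choose a {\em trap} of $(N+1)/2+\Delta$ eligible agents that includes them all.

Link every decoy and every anchor to all other members of the trap. Choose one agent who holds a strategy of kind $(+,+)$, and link him to all agents outside the trap who hold no such strategy. Leave everyone else isolated. We now check that $A(t)<0$ for all $t\le T$ in the imposed game, with high probability.

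For $t<k$, no record in the trap exceeds $u(t)$. Each member of the trap chooses among the $Y_t$ leading decoys and at most $g+1$ others. By Eq.~(\ref{decoys}), he plays $+1$ with probability at most $1/10+o(1)$. These choices are independent given the records and predictions. With high probability, at least $0.44N$ members thus play $-1$ at each of these turns. So do the $(7/64+o(1))N$ isolated agents whose strategies are both $-1$ at $\mu(t)$. Hence $A(t)<0$.

For $t\ge k$, the decoys and anchors never toss, and their records have period two. Suppose that $t-k$ is odd. The strategies in the trap then have scores at most $u(k)+1$, with equality only for kind $(+,-)$. Some anchor has this record, so the whole trap plays $-1$.

Suppose instead that $t-k$ is even. The top record in the trap is then $u(k)$. Each member chooses among $Y_k$ decoys, who all predict $-1$, and at most $g+1$ others. The number who play $+1$ is dominated by a binomial variable of mean $2(g+1)N/\lambda\le\Delta/6$. It exceeds $\Delta$ with probability at most $2^{-\Delta}\le1/(NT)$. With high probability, at least $(N+1)/2$ agents therefore play $-1$ at all turns from $k$ to $T$. It follows that the true game coincides with the imposed one up to time $T$.

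An agent who holds a $(+,+)$ strategy predicts $+1$ from turn $3k+2$ onwards, and his record is then at least $t-6k-4$. An agent who holds none has record at most $k+1$. For $t\ge7m$, everyone outside the trap thus plays $+1$, and
\[
-2\Delta-1\le A(t)\le-1\qquad(7m\le t\le T).
\]
This is the required bound. The total failure probability, over strategies, selections and tie-breaks, is $o(1)$ uniformly in $m$, $\mu_0$ and $T$. By Markov's inequality, with high probability the strategies admit a selection for which the failure probability over the tie-breaks is $o(1)$. $\square$

\medskip
The two efficient states are very different. In Theorem 1, each history is followed equally often by both outcomes, and almost everyone wins half of the time. In Theorem 2, the outcomes are periodic and the same agents nearly always lose, and we obtain neither the exact optimum nor an infinite horizon.

Both results are asymptotic, and our constants are far too large to say anything about $N=101$. Our proofs also do not cover the variant in which an agent always prefers his own prediction when records are tied. Whether a network chosen without knowledge of the strategies can remove the crowds at fixed $m$ is not settled here.

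\begin{thebibliography}{99}
\bibitem{challet} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407 (1997).
\bibitem{arthur} W.B. Arthur, Am. Econ. Rev. {\bf 84}, 406 (1994).
\bibitem{savit} R. Savit, R. Manuca, and R. Riolo, Phys. Rev. Lett. {\bf 82}, 2203 (1999).
\bibitem{slanina} F. Slanina, Physica A {\bf 286}, 367 (2000); {\bf 299}, 334 (2001).
\bibitem{anghel} M. Anghel, Z. Toroczkai, K.E. Bassler, and G. Korniss, Phys. Rev. Lett. {\bf 92}, 058701 (2004). The question is posed in the discussion of Fig.~2 of cond-mat/0307740.
\bibitem{lo} T.S. Lo, K.P. Chan, P.M. Hui, and N.F. Johnson, Phys. Rev. E {\bf 71}, 050101(R) (2005); cond-mat/0409140. For the dependence of success on the Hamming distance without a network, see also R. Manuca, Y. Li, R. Riolo, and R. Savit, Physica A {\bf 282}, 559 (2000).
\bibitem{lee} S.H. Lee and H. Jeong, Phys. Rev. E {\bf 74}, 026118 (2006).
\bibitem{cmz} D. Challet, M. Marsili, and R. Zecchina, Phys. Rev. Lett. {\bf 84}, 1824 (2000).
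\bibitem{reents} G. Reents, R. Metzler, and W. Kinzel, Physica A {\bf 299}, 253 (2001); S. Biswas, A. Ghosh, A. Chatterjee, T. Naskar, and B.K. Chakrabarti, arXiv:1110.5222.
\bibitem{pinning} J.-Q. Zhang {\em et al.}, arXiv:1308.0765.
\bibitem{ftl} S. de Rooij, T. van Erven, P.D. Gr\"unwald, and W.M. Koolen, J. Mach. Learn. Res. {\bf 15}, 1281 (2014); arXiv:1301.0534.
\bibitem{eulerian} P. Jefferies, M.L. Hart, and N.F. Johnson, Phys. Rev. E {\bf 65}, 016105 (2002).
\bibitem{best} T. van Aardenne-Ehrenfest and N.G. de Bruijn, Simon Stevin {\bf 28}, 203 (1951). The up/down rule is the Eulerian walker of V.B. Priezzhev, D. Dhar, A. Dhar, and S. Krishnamurthy, Phys. Rev. Lett. {\bf 77}, 5079 (1996).
\end{thebibliography}
\end{document}
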